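# A short proof of the limit theorem for competing statistics in monotone exponential family regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee (2006) found the null limit distributions of the likelihood ratio, residual sum of squares, $L_2$, score and Wald-type statistics for the value of an increasing regression function at a point. In his model the response follows a one-parameter exponential family given the covariate. The covariate density is positive and continuous at the point, and some derivative of the regression function is nonzero there. We give a short, self-contained proof of all parts of his theorem. Up to a factor tending to one, each statistic is an explicit functional of two convex functions: the Legendre transforms of the two halves of the cumulative sum diagram. These are maxima of random walks, so their convergence follows from the invariance principle and one maximal inequality.

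*Key words and phrases:* greatest convex minorant, isotonic regression, Legendre transform, likelihood ratio statistic, score statistic

## 1 Introduction and Background

Pointwise inference for a monotone function is complicated by the fact that the limit law of the isotonic estimator involves a derivative of the function (Brunk (1970), Wright (1981)). Banerjee and Wellner (2001) showed, for current status data, that the likelihood ratio statistic has a limit free of this nuisance parameter. Score and weighted $L_2$ statistics for that model were studied by Banerjee and Wellner (2005). The likelihood ratio result was extended to monotone response models by Banerjee (2007), and to regression functions with vanishing derivatives by Deng, Han and Zhang (2021). Theorem 1 of Banerjee (2006) treats all of these statistics, in exponential family regression and for any order of the first nonvanishing derivative.

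The proofs in Banerjee (2006, 2007) have three stages. The unconstrained and constrained estimators are shown to converge jointly as local processes. The set on which they differ is shown to be short. The statistics are then expanded on this set, using empirical process theory. Groeneboom and Jongbloed (2015) gave another proof for the current status likelihood ratio. It rests on a Lagrange multiplier, whose order is found by localizing the jump points of the estimator, and on an expansion over the same set.

Our aim is to prove Theorem 1 of Banerjee (2006) without these stages. The idea is to integrate over the *values* of the estimators rather than over the covariate. The two estimators are truncations of the same pair of one-sided fits, one at the hypothesized value and the other at the estimated value. By Fubini's theorem, the quadratic statistics are then integrals of two maxima of partial sums, taken between these two values. The maximum of a path is a Lipschitz function of the path, so no argmax theorem is needed, and the set where the estimators differ never has to be located.

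Several ingredients are borrowed. The switch relation is due to Groeneboom (1985). Ren (2026) obtains the pointwise limit of the isotonic estimator by comparing two one-sided maxima of partial sums. That device is Lemma 1(i) below, and we claim no novelty for it or for part (d) of the theorem. The difference of the two maxima at the hypothesized value is essentially the multiplier of Groeneboom and Jongbloed (2015). Writing a loss as an integral over thresholds is a familiar tool in isotonic regression; see Jordan, Mühlemann and Ziegel (2019). What we add is the pair of formulas in Lemma 1(iii), which we have not seen elsewhere, and the proof that they make possible.

### 1.1 The model and the estimators

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d., where $X_i$ has Lebesgue density $p_X$. Given $X_i=x$, the response has density $\exp[\theta T(y)-B(\theta)]$ with respect to a fixed measure, with $\theta=\psi(x)$. The function $\psi$ is nondecreasing, with values in an open interval $\Theta$ on which $I=B''>0$. The regression function is $\mu=B'\circ\psi$. The inverse $H$ of $B'$ satisfies $H'=1/(I\circ H)$.

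Fix an interior point $x_0$ of the domain. We work under the null hypothesis $\mu(x_0)=\eta_0$, and put $\theta_0=H(\eta_0)$ and $I_0=I(\theta_0)$.

Label the first $n$ observations $(X_{[j]},Y_{[j]})$, $-k<j\le n-k$, in increasing order of the covariate, with $X_{[0]}\le x_0<X_{[1]}$. Write $T_j=T(Y_{[j]})$. The least squares fit $u_j=\hat\mu_n(X_{[j]})$ minimizes $\sum(T_j-u_j)^2$ over nondecreasing sequences, and $\hat\mu_n(x_0)=u_0$. The constrained fit $v_j=\hat\mu_n^0(X_{[j]})$ does the same subject to $v_0\le\eta_0\le v_1$.

**Classical characterizations:** We use the following facts from Robertson, Wright and Dykstra (1988, Chapter 1). The isotonic regression $u$ is the sequence of left slopes of the greatest convex minorant (GCM) of the cumulative sum diagram of the $T_j$. On each of its level sets it equals the average of the $T_j$. Moreover, $\sum f_j(T_j-u_j)\le0$ for every nondecreasing sequence $f$.

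To obtain $v$, compute the isotonic regressions of $(T_j)_{j\le0}$ and $(T_j)_{j\ge1}$ separately. Then truncate the first from above, and the second from below, at $\eta_0$. A level set of the resulting sequence, at a level other than $\eta_0$, is a level set of one of the two regressions. Hence, for every real function $\varphi$ with $\varphi(\eta_0)=0$,

$$\sum_j\varphi(u_j)(T_j-u_j)=0=\sum_j\varphi(v_j)(T_j-v_j).\tag{1}$$

If $f$ is nondecreasing with $f_0\le0\le f_1$, truncation can only decrease $\sum f_j(T_j-\cdot)$, so $\sum f_j(T_j-v_j)\le0$. These equalities and inequalities are the first-order conditions both for least squares and for the concave log-likelihood. This confirms the description of $v$. It also identifies the maximum likelihood estimates, when they take values in $\Theta$, as $\hat\psi_n=H(\hat\mu_n)$ and $\hat\psi^0_n=H(\hat\mu^0_n)$.

### 1.2 The competing statistics

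The residual sum of squares and likelihood ratio statistics are

$$\mathrm{RSS}(\eta_0)=\sum\big[(T_j-v_j)^2-(T_j-u_j)^2\big],$$

$$2\log\lambda_n=2\sum\big[(H(u_j)-H(v_j))T_j-B(H(u_j))+B(H(v_j))\big].$$

The $L_2$ statistics and their weighted versions are

$$L_2(\hat\mu_n,\hat\mu_n^0)=\sum(u_j-v_j)^2,\qquad L_{2,w}(\hat\mu_n,\hat\mu_n^0)=\sum\frac{(u_j-v_j)^2}{I(H(u_j))},$$

$$L_2(\hat\psi_n,\hat\psi_n^0)=\sum(H(u_j)-H(v_j))^2,\qquad L_{2,w}(\hat\psi_n,\hat\psi_n^0)=\sum(H(u_j)-H(v_j))^2\,I(H(u_j)).$$

The score statistics are

$$S_{n,1}=\sum(H(v_j)-H(u_j))(T_j-u_j),\qquad S_{n,2}=\sum(H(u_j)-H(v_j))(T_j-v_j).$$

A term with $u_j=v_j$ is zero. We keep this convention when the common value lies outside $B'(\Theta)$, as can happen at the extreme covariates with binary or Poisson responses. The proof shows that all other terms are well defined with probability tending to one.

### 1.3 Functionals of a path and its two Legendre transforms

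Let $J$ be either $\mathbb R$ or a compact interval with $0$ in its interior. Put $J_-=J\cap(-\infty,0]$ and $J_+=J\cap[0,\infty)$. Call $F:J\to\mathbb R$ a *path* if it is continuous, $F(0)=0$ and, when $J=\mathbb R$, $F(h)/|h|\to\infty$ as $|h|\to\infty$.

Let $g$, $\ell$ and $\rho$ be the left slopes of the GCMs of $F$ on $J$, $J_-$ and $J_+$ respectively. The constrained slope is

$$g^0=\ell\wedge0\quad\text{for }h\le0,\qquad g^0=\rho\vee0\quad\text{for }h>0.$$

Define $\gamma(F)=g(0)$ and

$$\mathbb D(F)=\int_J\big(g^2-(g^0)^2\big),\qquad \mathbb T(F)=\int_J(g-g^0)^2,$$

$$\mathbb M_1(F)=\int_Jg^0(g^0-g),\qquad \mathbb M_2(F)=\int_Jg(g-g^0).$$

Thus $\mathbb M_1=(\mathbb T-\mathbb D)/2$ and $\mathbb M_2=(\mathbb T+\mathbb D)/2$.

The Legendre transforms of the two halves of $F$ are

$$\mathsf L_F(s)=\max_{h\in J_-}\,[sh-F(h)],\qquad \mathsf R_F(s)=\max_{h\in J_+}\,[sh-F(h)],\qquad s\in\mathbb R.\tag{2}$$

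Both are finite and convex, hence continuous. The first is nonincreasing and the second is nondecreasing.

**Lemma 1** *Let $F$ be a path. Write $\gamma,\mathsf L,\mathsf R$ for $\gamma(F),\mathsf L_F,\mathsf R_F$, and let $\Gamma$ be the closed interval with endpoints $0$ and $\gamma$.*

*(i) $\gamma$ is the smallest solution of $\mathsf L(s)=\mathsf R(s)$.*

*(ii) Wherever $g\ne g^0$, either $0\le g^0<g\le\gamma$ or $\gamma\le g<g^0\le0$.*

*(iii) We have*

$$\mathbb D(F)=2\int_\Gamma|\mathsf L-\mathsf R|\,ds,\qquad \mathbb T(F)=2\int_\Gamma(\mathsf L+\mathsf R)\,ds-2|\gamma|\,\big[\mathsf L(\gamma)+\min(\mathsf L(0),\mathsf R(0))\big].$$

The proof is in the appendix.

For $m>0$, let $\mathbb X(h)=W(h)+|h|^{m+1}$, where $W$ is standard two-sided Brownian motion with $W(0)=0$. Almost surely $\mathbb X$ is a path. The limit variables of Banerjee (2006) are

$$g_m(0)=\gamma(\mathbb X),\quad\mathbb D_m=\mathbb D(\mathbb X),\quad\mathbb T_m=\mathbb T(\mathbb X),\quad\mathbb M_{1,m}=\mathbb M_1(\mathbb X),\quad\mathbb M_{2,m}=\mathbb M_2(\mathbb X).$$

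## 2 Limit distributions of the statistics

We make two assumptions.

**(A1)** $p_X$ is positive and continuous at $x_0$.

**(A2)** For some $m>0$ and $b>0$, as $x\to x_0$,
$$\mu(x)-\eta_0=(1+o(1))\,(m+1)\,b\,\operatorname{sgn}(x-x_0)\,|x-x_0|^m.$$

Banerjee (2006) uses (A1) without displaying it. He assumes that the first nonvanishing derivative of $\mu$ at $x_0$ has order $m$. Monotonicity then forces $m$ to be odd, and Taylor's theorem gives (A2) with $b=\mu^{(m)}(x_0)/(m+1)!$.

Put $a=\sqrt{I_0/p_X(x_0)}$. We choose a window width $r$, a local sample size $N$ and a vertical scale $\delta$ by

$$r=\Big(\frac{a^2}{nb^2}\Big)^{1/(2m+1)},\qquad N=n\,p_X(x_0)\,r,\qquad\delta=b\,r^m.$$

Then

$$N\delta^2=I_0,\qquad\delta=(a^{2m}b)^{1/(2m+1)}\,n^{-m/(2m+1)}.\tag{3}$$

Let $F_n$ be the continuous function on $J_n=[-k/N,(n-k)/N]$ that vanishes at $0$ and has slope $(T_j-\eta_0)/\delta$ on the cell $((j-1)/N,\,j/N]$. It is a path whenever there are observations on both sides of $x_0$, an event whose probability tends to one. By Section 1.1, its slopes on the $j$th cell are

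$$g=(u_j-\eta_0)/\delta,\qquad g^0=(v_j-\eta_0)/\delta.\tag{4}$$

In particular, $\gamma(F_n)=(\hat\mu_n(x_0)-\eta_0)/\delta$.

The next lemma, also proved in the appendix, is the only limit theorem we need.

**Lemma 2** *Under (A1) and (A2), $(\mathsf L_{F_n},\mathsf R_{F_n})\to_d(\mathsf L_{\mathbb X},\mathsf R_{\mathbb X})$ in $C(\mathbb R)^2$, with the topology of uniform convergence on compact sets.*

We can now state the main result.

**Theorem 1** (Banerjee (2006)) *In the model of Section 1.1, suppose that $\mu(x_0)=\eta_0$ and that (A1) and (A2) hold. Then the following convergences hold jointly.*

*(a) $\mathrm{RSS}(\eta_0)\to_dI_0\,\mathbb D_m$ and $2\log\lambda_n\to_d\mathbb D_m$.*

*(b) $L_2(\hat\mu_n,\hat\mu_n^0)\to_dI_0\,\mathbb T_m$ and $L_2(\hat\psi_n,\hat\psi_n^0)\to_dI_0^{-1}\,\mathbb T_m$. Each of $L_{2,w}(\hat\mu_n,\hat\mu_n^0)$ and $L_{2,w}(\hat\psi_n,\hat\psi_n^0)$ converges in distribution to $\mathbb T_m$.*

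*(c) $S_{n,1}\to_d\mathbb M_{1,m}$ and $S_{n,2}\to_d\mathbb M_{2,m}$. Moreover,*
$$S_{n,1}+S_{n,2}=I_0\,L_2(\hat\psi_n,\hat\psi_n^0)+o_p(1),\qquad S_{n,2}-S_{n,1}=2\log\lambda_n+o_p(1).$$

*(d) $n^{m/(2m+1)}(\hat\mu_n(x_0)-\eta_0)\to_d(a^{2m}b)^{1/(2m+1)}\,g_m(0)$.*

We have corrected three misprints in the original. It has $Y_i$ for $T(Y_i)$ in the definition of RSS, omits a subscript $w$ at the end of (b), and has $\hat\mu_m$ for $\hat\mu_n$ in (d).

## 3 Concluding discussion

The argument needs no moment assumption on the responses away from $x_0$, because the tail bound uses only the monotonicity of $\psi$ and the convexity of $B$. Nor does it use the jump structure of the Brownian convex minorant. The choice of $r$, $N$ and $\delta$ makes the limit canonical from the start, so no Brownian rescaling is required.

Lemma 1 also describes the limit laws. For example, $\mathbb D_m$ is twice the area enclosed between $\mathsf L_{\mathbb X}$ and $\mathsf R_{\mathbb X}$, from $0$ to the point where they cross. The processes $\mathsf L_{\mathbb X}(-\,\cdot)$ and $\mathsf R_{\mathbb X}$ are independent and identically distributed.

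Decreasing regression functions are covered by changing the signs of $T$ and $\theta$. Banerjee (2006) also sketches extensions to unimodal and U-shaped functions. These are not part of his Theorem 1, and we do not treat them.

## 4 Proof of Theorem 1

Replacing $T$ by $T-\eta_0$ and $\theta$ by $\theta-\theta_0$ changes neither the statistics nor $F_n$. We therefore take $\eta_0=\theta_0=0$, so that $H(0)=0$ and $H'(0)=1/I_0$.

**Convergence of the functionals:** Almost surely $\liminf_{h\downarrow0}W(h)/h=-\infty$. Hence $\mathsf R_{\mathbb X}(s)>0$ for every $s$, and the maximum defining it is attained at some $h>0$. For $s'>s$ this gives $\mathsf R_{\mathbb X}(s')\ge s'h-\mathbb X(h)>\mathsf R_{\mathbb X}(s)$. Thus $\mathsf R_{\mathbb X}-\mathsf L_{\mathbb X}$ is strictly increasing.

If nondecreasing functions converge to a strictly increasing function with a zero, then any choice of their zeros converges to that zero. By Lemma 1(i), $\gamma$ is therefore a function of $(\mathsf L,\mathsf R)$ that is almost surely continuous at $(\mathsf L_{\mathbb X},\mathsf R_{\mathbb X})$. By Lemma 1(iii), so are $\mathbb D$ and $\mathbb T$, and hence $\mathbb M_1$ and $\mathbb M_2$. Lemma 2 and the continuous mapping theorem give

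$$(\gamma,\mathbb D,\mathbb T,\mathbb M_1,\mathbb M_2)(F_n)\to_d(g_m(0),\mathbb D_m,\mathbb T_m,\mathbb M_{1,m},\mathbb M_{2,m}).\tag{5}$$

The first coordinate, together with (3), is part (d).

**Exact forms of the statistics:** Let $\mathcal I_n$ be the closed interval with endpoints $0$ and $\hat\mu_n(x_0)$. By (d), it is contained in $B'(\Theta)$ with probability tending to one, and we work on this event. By (4) and Lemma 1(ii), $u_j$ and $v_j$ both lie in $\mathcal I_n$ whenever they differ. The statistics therefore involve $H$ only on $\mathcal I_n$, and in applying (1) we may give $H$ arbitrary finite values elsewhere.

Let $\varphi$ be smooth on $\mathcal I_n$ with $\varphi(0)=0$. Integration by parts and (1) give

$$\sum_j\int_{v_j}^{u_j}\varphi'(\eta)(T_j-\eta)\,d\eta=\sum_j\int_{v_j}^{u_j}\varphi(\eta)\,d\eta.$$

For $\varphi(\eta)=2\eta$ the left side is $\mathrm{RSS}(\eta_0)$. For $\varphi=2H$ it is $2\log\lambda_n$, since $H(\eta)T_j-B(H(\eta))$ has derivative $H'(\eta)(T_j-\eta)$. Applying (1) also to the score statistics, we obtain

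$$\mathrm{RSS}(\eta_0)=\sum(u_j^2-v_j^2),\qquad 2\log\lambda_n=2\sum\int_{v_j}^{u_j}H(\eta)\,d\eta,$$

$$S_{n,1}=\sum H(v_j)(v_j-u_j),\qquad S_{n,2}=\sum H(u_j)(u_j-v_j).$$

**Comparison with the functionals:** By (3) and (4), every quadratic form $Q$ satisfies $\sum_jQ(u_j,v_j)=I_0\int_{J_n}Q(g,g^0)$. In particular,

$$\mathrm{RSS}(\eta_0)=I_0\,\mathbb D(F_n),\qquad L_2(\hat\mu_n,\hat\mu_n^0)=I_0\,\mathbb T(F_n).$$

Let $\omega_n\ge1$ be the smallest number such that $\omega_n^{-1}\le I_0H'\le\omega_n$ on $\mathcal I_n$. By (d) and the continuity of $H'$, $\omega_n\to_p1$.

In each of the remaining statistics, replace $H(\eta)$ by $\eta/I_0$ and $I(H(\eta))=1/H'(\eta)$ by $I_0$. By the mean value theorem, each summand changes by a factor between $\omega_n^{-3}$ and $\omega_n^3$. By Lemma 1(ii), the summands of a given statistic all have the same sign, so the whole sum also changes by such a factor. Therefore, up to factors $1+o_p(1)$:

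- $2\log\lambda_n$ equals $\mathbb D(F_n)$;
- $I_0\,L_2(\hat\psi_n,\hat\psi_n^0)$ and both weighted $L_2$ statistics equal $\mathbb T(F_n)$;
- $S_{n,1}$ equals $\mathbb M_1(F_n)$, and $S_{n,2}$ equals $\mathbb M_2(F_n)$.

All the convergences in (a), (b) and (c) now follow from (5). The functionals are $O_p(1)$, so the two expansions in (c) follow from $\mathbb M_1+\mathbb M_2=\mathbb T$ and $\mathbb M_2-\mathbb M_1=\mathbb D$. □

## 5 Appendix

**Proof of Lemma 1:** Let $J'$ be one of $J$, $J_-$, $J_+$, and let $C$ be the GCM of $F$ on $J'$. The highest line of slope $s$ below $F$ on $J'$ is also the highest such line below $C$, and its last point of contact with the two is the same. This gives the switch relation: for $h\in J'$ other than the left endpoint,

$$C'(h-)\le s\iff st-F(t)\text{ attains its maximum over }J'\text{ at some }t\ge h.$$

With $J'=J$ and $h=0$, it says that $\gamma\le s$ if and only if $\mathsf R(s)\ge\mathsf L(s)$. Since $\mathsf L$ and $\mathsf R$ are continuous, (i) follows.

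Let $h>0$. The maximum over $J$ is attained at some $t\ge h$ exactly when it is attained in $J_+$ *and* the maximum over $J_+$ is attained at some $t\ge h$. So $g(h)\le s$ if and only if $\gamma\le s$ and $\rho(h)\le s$.

Let $h\le0$. The maximum over $J$ is attained at some $t\ge h$ exactly when it is attained in $J_+$ *or* the maximum over $J_-$ is attained at some $t\ge h$. So $g(h)\le s$ if and only if $\gamma\le s$ or $\ell(h)\le s$. Hence

$$g=\ell\wedge\gamma\quad\text{for }h\le0,\qquad g=\rho\vee\gamma\quad\text{for }h>0.\tag{6}$$

This is the definition of $g^0$ with $\gamma$ in place of $0$, and comparing the two gives (ii).

In (2) we may replace $F$ by its GCM on the relevant half of $J$. That minorant is continuous and vanishes at $0$, so $\mathsf R(s)=\max_{h\in J_+}\int_0^h(s-\rho)$, and likewise for $\mathsf L$. Since $\rho$ and $\ell$ are nondecreasing,

$$\mathsf R(s)=\int_{J_+}(s-\rho)^+,\qquad\mathsf L(s)=\int_{J_-}(\ell-s)^+.\tag{7}$$

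Suppose that $\gamma\ge0$. Checking the cases $x\le0$, $0<x<\gamma$ and $x\ge\gamma$ shows that, for real $x$,

$$\begin{aligned}
(x\vee\gamma)^2-(x\vee0)^2&=2\int_0^\gamma\big[(\gamma-x)^+-(s-x)^+\big]\,ds,\\
(x\vee\gamma-x\vee0)^2&=2\int_0^\gamma\big[(s-x)^+-(-x)^+\big]\,ds,\\
(x\wedge\gamma)^2-(x\wedge0)^2=(x\wedge\gamma-x\wedge0)^2&=2\int_0^\gamma\big[(x-s)^+-(x-\gamma)^+\big]\,ds.
\end{aligned}$$

Take $x=\rho(h)$ in the first two lines and $x=\ell(h)$ in the third, and integrate over $h$. The integrands are nonnegative, so (6), (7) and Fubini's theorem give

$$\begin{aligned}
\mathbb D(F)&=2\int_0^\gamma\big[\mathsf R(\gamma)-\mathsf R(s)+\mathsf L(s)-\mathsf L(\gamma)\big]\,ds,\\
\mathbb T(F)&=2\int_0^\gamma\big[\mathsf R(s)-\mathsf R(0)+\mathsf L(s)-\mathsf L(\gamma)\big]\,ds.
\end{aligned}$$

Since $\mathsf L(\gamma)=\mathsf R(\gamma)$ and $\mathsf R\le\mathsf L$ on $[0,\gamma]$, these are the formulas in (iii).

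If $\gamma<0$, apply the same computation to $-\rho(-h)$, $-\ell(-h)$ and $-\gamma$ in place of $\ell(h)$, $\rho(h)$ and $\gamma$. This replaces $(\mathsf L(s),\mathsf R(s))$ by $(\mathsf R(-s),\mathsf L(-s))$ and leaves both sides of each formula unchanged. □

**Proof of Lemma 2:** Again take $\eta_0=\theta_0=0$. We use two standard results.

- *Invariance principle* (Prokhorov (1956)). For each $n$, let $\zeta_{n1},\zeta_{n2},\dots$ be independent and centred. Suppose that $\sum_{j\le hN}E\zeta_{nj}^2\to h$ and $\sum_{j\le hN}E\zeta_{nj}^4\to0$ for every $h>0$. Then the polygonal line through the points $(j/N,\zeta_{n1}+\dots+\zeta_{nj})$ converges in distribution to standard Brownian motion, uniformly on compact intervals.
- *Maximal inequality.* A nonnegative supermartingale $(Z_j)_{j\ge q}$ satisfies $P(\max_jZ_j\ge1)\le EZ_q$.

*The covariates.* For $h>0$, the numbers of covariates in $(x_0,x_0+hr]$ and in $(x_0-hr,x_0]$ are binomial, with means $(1+o(1))hN$ by (A1). Now $N$ is a constant multiple of $n^{2m/(2m+1)}$. So Chernoff's bound and the Borel–Cantelli lemma show that, almost surely, both counts divided by $N$ tend to $h$ for every rational $h>0$. By monotonicity, for every $K>0$,

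$$\max_{|j|\le KN}\Big|\frac{X_{[j]}-x_0}{r}-\frac jN\Big|\to0.$$

We condition on a sequence of covariates with this property. It suffices to prove the lemma conditionally, by dominated convergence.

The $T_j$ are now independent, with parameters $\psi_j=\psi(X_{[j]})$. Put $f(h)=(m+1)\operatorname{sgn}(h)|h|^m$. By (A2), uniformly in $|j|\le KN$,

$$\psi_j\to0,\qquad B'(\psi_j)/\delta=f(j/N)+o(1).\tag{8}$$

*Compact intervals.* The increment of $F_n$ over the $j$th cell is $\kappa T_j$, where $\kappa=1/(N\delta)=\delta/I_0$. By (8), uniformly in $|j|\le KN$, it has

- mean $\kappa B'(\psi_j)=(f(j/N)+o(1))/N$;
- variance $\kappa^2B''(\psi_j)=(1+o(1))/N$;
- fourth central moment $\kappa^4\big(B^{(4)}+3(B'')^2\big)(\psi_j)=O(N^{-2})$.

The two halves of $F_n$ are independent, and $\int_0^hf=|h|^{m+1}$. The invariance principle therefore gives $F_n\to_d\mathbb X$ in $C[-K,K]$ for every $K$.

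*The tails.* Fix $A>0$, and take $K>0$ with $f(K)>A+1$. For large $n$ we have $-\kappa\in\Theta$, and hence $\psi_j-\kappa\in\Theta$ for all $j\ge1$. By the convexity of $B$,

$$\log Ee^{-\kappa T_j}=B(\psi_j-\kappa)-B(\psi_j)\le-\frac{d_j}{N},\qquad\text{where }d_j=\frac{B'(\psi_j-\kappa)}{\delta}.$$

The sequence $d_j$ is nondecreasing. By (8) and $\kappa=\delta/I_0$, we have $d_j=f(j/N)-1+o(1)$ uniformly in $1\le j\le KN$.

Put $q=\lfloor KN\rfloor$. For large $n$ it follows that $d_j\ge A$ for *all* $j\ge q$. Hence $Z_j=\exp[Aj/N-F_n(j/N)]$, $j\ge q$, is a supermartingale. Since $F_n$ is linear on each cell, the maximal inequality gives

$$\begin{aligned}
P\big(F_n(h)<Ah\text{ for some }h\ge K\big)&\le EZ_q\le\exp\Big[\frac1N\sum_{j=1}^q(A-d_j)\Big]\\
&\to\exp\big[(A+1)K-K^{m+1}\big].
\end{aligned}\tag{9}$$

Changing the signs of $X$, $T$ and $\theta$ gives the same bound for the event that $F_n(h)<A|h|$ for some $h\le-K$.

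*Conclusion.* Let $\mathsf L^K_F$ and $\mathsf R^K_F$ be the maxima in (2) restricted to $|h|\le K$. The map $F\mapsto(\mathsf L^K_F,\mathsf R^K_F)$ is Lipschitz from $C[-K,K]$ to $C[-A,A]^2$. So the restricted pair for $F_n$ converges in distribution to that for $\mathbb X$.

Suppose that $F(h)\ge A|h|$ whenever $|h|\ge K$. For such $h$ and for $|s|\le A$, the quantity $sh-F(h)$ is at most $0$, which is its value at $h=0$. The restricted and unrestricted maxima then agree on $[-A,A]$.

By (9), the probability that this condition fails for $F_n$ has limit superior at most $2\exp[(A+1)K-K^{m+1}]$, which tends to $0$ as $K\to\infty$. The probability that it fails for $\mathbb X$ also tends to $0$, since $\mathbb X(h)/|h|\to\infty$ almost surely. Letting $n\to\infty$ and then $K\to\infty$ gives convergence in $C[-A,A]^2$. As $A$ is arbitrary, the lemma follows. □

## 6 References

Banerjee, M. (2006) Competing statistics in exponential family regression models under certain shape constraints. Manuscript, University of Michigan, April 24, 2006.

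Banerjee, M. (2007) Likelihood based inference for monotone response models. *Ann. Statist.* **35**, 931–956.

Banerjee, M. and Wellner, J.A. (2001) Likelihood ratio tests for monotone functions. *Ann. Statist.* **29**, 1699–1731.

Banerjee, M. and Wellner, J.A. (2005) Score statistics for current status data: comparisons with likelihood ratio and Wald statistics. *Int. J. Biostat.* **1**.

Brunk, H.D. (1970) Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*, M.L. Puri, ed. Cambridge University Press.

Deng, H., Han, Q. and Zhang, C.-H. (2021) Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* **49**, 2021–2052. arXiv:2001.07064.

Groeneboom, P. (1985) Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539–555. Wadsworth.

Groeneboom, P. and Jongbloed, G. (2015) Nonparametric confidence intervals for monotone functions. *Ann. Statist.* **43**, 2019–2054. arXiv:1407.3491.

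Jordan, A.I., Mühlemann, A. and Ziegel, J.F. (2019) Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

Prokhorov, Yu.V. (1956) Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* **1**, 157–214.

Ren, H. (2026) Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

Robertson, T., Wright, F.T. and Dykstra, R.L. (1988) *Order Restricted Statistical Inference*. Wiley, New York.

Wright, F.T. (1981) The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9**, 443–448.
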